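\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Kr}{K_{\mathrm{reg}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{\bf Exact asymptotics of the moment-sum-of-squares volume hierarchy for semialgebraic sets with empty interior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-sum-of-squares volume hierarchy can be run on a curve, a surface or any other compact basic semialgebraic set $K$ of codimension $m\ge1$. Its values then tend to zero. We show that the value at degree $d$ is asymptotic to $d^{-m}$ times an explicit weighted Hausdorff measure of $K$, and that the rescaled optimal pseudo-moments converge to the moments of this measure. The set may be singular, and the limit does not depend on the inequalities describing it, however degenerate they are. We also determine the limiting ratio between the hierarchy and the best polynomial majorants of the indicator function of $K$. It is governed by Tur\'an's extremal problem, and it equals one when the bounding set is a ball.
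\end{abstract}

\section{Introduction}

The moment-sum-of-squares hierarchy replaces linear problems on measures by sequences of semidefinite programs, see \cite{l10}. Henrion, Lasserre and Savorgnan \cite{hls09} used it to bound the volume of a semialgebraic set. Korda and Henrion \cite{kh18} gave the first convergence rate for these bounds, assuming that the set has an interior point. In this note we ask what the hierarchy computes when there is no such point.

We use the setting of \cite{kh18}. Let
\[
K := \{x\in\R^n : g_i^K(x)\ge0,\ i=1,\ldots,n_K\},\qquad
X := \{x\in\R^n : g_i^X(x)\ge0,\ i=1,\ldots,n_X\}
\]
satisfy $K\subset X\subset B_n$, where $B_n$ is the Euclidean unit ball. Both lists of polynomials contain $1-|x|^2$, and $g_0^K:=g_0^X:=1$. The truncated quadratic module $Q_d(K)$ consists of the sums $\sum_{i\ge0}g_i^Ks_i$ in which each $s_i$ is a sum of squares and $\deg(g_i^Ks_i)\le2\lfloor d/2\rfloor$. The cone $Q_d(X)$ is defined in the same way. For a polynomial $f$ let
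\begin{equation}\label{opt:sos}
v_d^\star(f) := \inf\Big\{\int_X p \;:\; p-f\in Q_d(K),\ p\in Q_d(X)\Big\}.
\end{equation}
The volume hierarchy is the sequence $v_d^\star:=v_d^\star(1)$. The analysis of \cite{kh18} compares it with the best approximation from above of the indicator function $I_K$, for which no certificate is required:
\[
e(d) := \inf\Big\{\int_X (p-I_K) \;:\; p\in\R[x]_d,\ p\ge I_K \text{ on } X\Big\}.
\]
Put $X^+:=\{x : g_i^X(x)>0 \text{ for all } i\}$ and $\dim\emptyset:=-1$. The following is in force throughout:

\begin{assumption}\label{ass}
The set $X$ is the closure of its interior. The set $K$ is non-empty, has dimension $k<n$, and $\dim(K\setminus X^+)<k$. We write $m:=n-k$.
\end{assumption}

If $X$ is a ball or a box with its usual description, the last inequality says that no $k$-dimensional piece of $K$ lies in $\partial X$. We assume neither smoothness of $K$ nor any constraint qualification for the $g_i^K$.

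Since $\vol K=0$, we have $0\le e(d)\le v_d^\star\to0$. Our goal is to show that the speed of this convergence reveals the dimension and the size of $K$. For instance, if $X=B_n$ then
\begin{equation}\label{eq:ball}
\lim_{d\to\infty}d^m v_d^\star=\lim_{d\to\infty}d^m e(d)=\frac{(4\pi)^m}{\vol B_m}\int_K\sqrt{1-|x^\perp|^2}\;d\HH^k(x),
\end{equation}
where $\HH^k$ is the Hausdorff measure and $x^\perp$ is the component of $x$ normal to $K$ at $x$. Theorem~\ref{thm:main} gives both limits for every $X$, and Corollary~\ref{cor:turan} compares them.

For sets with interior, the rate $O(1/\log\log d)$ of \cite{kh18} was improved to a small power of $1/d$ in \cite{stl24}. Faster rates were obtained in \cite{hl26} for quasi-homogeneous sublevel sets, with the help of Stokes identities. These are upper bounds, and we know of no earlier estimate that depends on $\dim K$. The optimal degree bounds for Putinar's theorem \cite{b26,zg26} concern polynomials of fixed degree. They do not give (\ref{eq:ball}), which requires certifying a polynomial of degree $(1-o(1))d$ in degree $d$. A different hierarchy, for the surface measure of the boundary of a full-dimensional set, was proposed in \cite{lm20}.

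When $K$ is a point and $p$ is restricted to sums of squares, (\ref{opt:sos}) defines the Christoffel function of $X$. Its asymptotics, and the principle that polynomials behave locally like band-limited functions, are studied in \cite{kl13,h26}. We claim no novelty for that case or for that principle, and we prove the versions of it that we need. The new difficulties are degenerate descriptions and singular points of $K$, which are handled in Lemmas~\ref{lem:null} and~\ref{lem:sing}.

\section{Convergence rate}

Below, $C$ and $c$ are positive constants that do not depend on the degree and may change from line to line. The symbol $O(D^{-\infty})$ means $O(D^{-\ell})$ for every $\ell$. We write $|q|_X:=\max_X|q|$, and $T_j,U_j$ are the Chebyshev polynomials. The spectrum of a function $F$ is the support of $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$.

Two standard facts are used repeatedly. A polynomial positive on $K$ belongs to some $Q_d(K)$ \cite{p93}. A semialgebraic subset of the unit ball of dimension at most $j$ can be covered by $Ct^{-j}$ balls of radius $t\le1$, where $C$ depends only on the ambient dimension and on the number and degrees of the defining polynomials \cite[Chapter~5]{yc04}.

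Let $\mathcal I\subset\R[x]$ be the ideal of polynomials vanishing on $K$. Let $\Kr$ be the set of points of $K\cap X^+$ near which $K$ is the zero set of $m$ elements of $\mathcal I$ with independent gradients, and let $N_x$ be the normal space at $x\in\Kr$. The set $Z:=K\setminus\Kr$ is compact. It is contained in the union of $K\setminus X^+$, the singular locus of the real Zariski closure of $K$, and the boundary of $K$ in that closure. All three are semialgebraic of dimension less than $k$ \cite[Sections~2.8 and~3.3]{bcr98}.

Following Baran \cite{b95}, we attach to $x\in\inte X$ a body of polynomial gradients
\[
\Omega_x:=\overline{\mathrm{conv}}\,\Big\{\frac{\nabla q(x)}{\deg q} \;:\; q\in\R[x],\ \deg q\ge1,\ |q|_X\le1\Big\}.
\]
It is symmetric, it contains $B_n$ (take $q$ linear), and it is bounded by Bernstein's inequality on segments. For a symmetric convex body $S$ in an $m$-dimensional Euclidean space let
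\[
\gamma(S):=\frac{(4\pi)^m}{\vol S},\qquad
\tau(S):=\inf\Big\{\int F \;:\; F\ge0,\ F(0)=1,\ F\text{ has spectrum in }S\Big\},
\]
where $F$ is continuous and integrable. Both quantities decrease when $S$ grows and are homogeneous of degree $-m$. We have
\begin{equation}\label{eq:tau}
2^{-m}\gamma(S)\le\tau(S)\le\gamma(S).
\end{equation}
The first inequality follows from $|\hat F|\le\int F$. For the second, take the square of the average of $e^{i\omega\cdot t}$ over $\omega\in S/2$. Finally, with $S_x:=\Omega_x\cap N_x$, we define two measures on $\Kr$:
\[
d\mu(x):=\gamma(S_x)\,d\HH^k(x),\qquad d\mu_\tau(x):=\tau(S_x)\,d\HH^k(x).
\]
They are non-zero, and they are finite because $\gamma(S_x)\le\gamma(B_m)$ and $\HH^k(K)<\infty$.

\subsection{A trace inequality}

The following holds because $X$ has uniformly polynomial cusps:

\begin{theorem}[\cite{pp86}]\label{thm:pp}
There are constants $C,c,s>0$ such that
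\[
|q(z)|\le\exp\big(CD\dist(z,X)^{1/s}\big)\,|q|_X
\]
for all $q\in\R[x]_D$ and $z\in\CC^n$ with $\dist(z,X)\le1$, and $\vol(X\cap B(x,t))\ge ct^s$ for all $x\in X$ and $0<t\le1$.
\end{theorem}

Cauchy's estimate at radius $D^{-s}$, followed by integration near a maximizer of $|q|$, gives
\begin{equation}\label{eq:markov}
|\nabla q|_X\le CD^s|q|_X,\qquad |q|_X\le CD^C\int_X|q|\qquad(q\in\R[x]_D).
\end{equation}

\begin{lemma}\label{lem:freq}
Let $x_0\in\inte X$, $\Omega:=\Omega_{x_0}$ and $0<\varepsilon<1$. There is a neighborhood $U$ of $x_0$ such that:

(a) $(1-\varepsilon)\Omega\subset\Omega_x\subset(1+\varepsilon)\Omega$ for all $x\in U$.

(b) For every $q\in\R[x]_D$ with $|q|_X\le1$ there is a complex measure $\nu$ on $(1+\varepsilon)\Omega$, of total variation $O(D^n)$, such that $q(x)=\int e^{iD\xi\cdot x}d\nu(\xi)+O(D^{-\infty})$ on $U$. The bounds are uniform in $q$.
\end{lemma}

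\begin{proof}
It suffices to prove the claims with $\varepsilon$ replaced by a fixed multiple of it.

(a) The first inclusion holds near $x_0$ because $\Omega$ is approximated by the convex hull of finitely many normalized gradients. For the second, let $B(x_0,2\rho)\subset X$. For $q\in\R[x]_D$ with $|q|_X\le1$ and for $|v|\le r\le\rho$, put
\[
P(x):=q(x+v)\big(1-|x-x_0|^2/4\big)^{\lceil\varepsilon D\rceil}.
\]
Then $|P|\le1$ on $B(x_0,\rho)$. On the rest of $X$, Theorem~\ref{thm:pp} gives $|P|\le\exp(CDr^{1/s}-\varepsilon D\rho^2/4)\le1$ if $r$ is small. Hence $\nabla q(x_0+v)=\nabla P(x_0)\in(D+2\lceil\varepsilon D\rceil)\Omega$. Apply this to $T_j(q)$, whose gradient is $jU_{j-1}(q)\nabla q$. Since $\limsup_j|U_{j-1}(u)|\ge1$ for every $u\in[-1,1]$, we obtain $\Omega_{x_0+v}\subset(1+2\varepsilon)\Omega$.

(b) Let (a) hold on $B(x_0,2r)\subset\inte X$. For a unit vector $y$ put
\[
|y|_\Omega:=\max_{\xi\in\Omega}\xi\cdot y\ge1,\qquad \Lambda:=(1+\varepsilon)^2D|y|_\Omega,\qquad \ell:=\lceil\log^2D\rceil.
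\]
We claim that, for large $D$ and all $j\le\ell$, we have $|\partial_y^jq|\le\Lambda^j$ on $B(x_0,2r-jr/\ell)$. This is clear for $j=0$. Assume it for some $j<\ell$, take $x\in B(x_0,2r-(j+1)r/\ell)$, and put
\[
P(z):=\partial_y^jq(z)\big(1-|z-x|^2/4\big)^{\lfloor\varepsilon D/2\rfloor}.
\]
Then $|P|\le\Lambda^j$ on $B(x,r/\ell)$. On the rest of $X$, (\ref{eq:markov}) gives $|P|\le(CD^s)^\ell e^{-cD/\ell^2}\le1$. As $\deg P\le(1+\varepsilon)D$, part (a) yields $|\partial_y^{j+1}q(x)|=|\partial_yP(x)|\le\Lambda^{j+1}$. This proves the claim.

Take a Gevrey cutoff $\chi$, supported in $B(x_0,r)$ and equal to $1$ on a neighborhood $U$ of $x_0$, with $|\partial_y^j\chi|\le C^{j+1}j^{2j}$. By Leibniz' rule, $|\partial_y^\ell(\chi q)|\le C(\Lambda+C\ell^2)^\ell$. For $\xi\in\lambda\,\partial\Omega$ choose $y$ with $\xi\cdot y=\lambda|y|_\Omega$. Integration by parts gives
\[
|\widehat{\chi q}(\xi)|\le C\Big(\frac{(1+\varepsilon)^2D+C\ell^2}{\lambda}\Big)^{\ell}.
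\]
The integral of this bound outside $(1+\varepsilon)^3D\Omega$ is $O(D^n(1+\varepsilon/2)^{-\ell})=O(D^{-\infty})$. Fourier inversion and $|\widehat{\chi q}|\le C$ finish the proof.
\end{proof}

By part (a) and by monotonicity and homogeneity, $\gamma(S_x)$ and $\tau(S_x)$ are continuous on $\Kr$. Part (b) leads to the inequality behind our lower bounds:

\begin{lemma}\label{lem:trace}
Let $x_0\in\Kr$ and $\varepsilon>0$. There is a neighborhood $U\subset X^+$ of $x_0$ such that, for every real $a\in C_c^\infty(U)$ and all large $d$,
\[
\int a^2p\,d\mu\le(1+\varepsilon)\,d^m\int_Xa^2p+\int_Xp\qquad\text{for all }p\in Q_d(X).
\]
With $\mu_\tau$ in place of $\mu$, this holds for all $p\in\R[x]_d$ that are nonnegative on $X$.
\end{lemma}

\begin{proof}
Again a fixed multiple of $\varepsilon$ suffices. Write $\Omega,N,S$ for $\Omega_{x_0},N_{x_0},S_{x_0}$, and use coordinates $(u,t)\in T\oplus N$, where $T:=N^\perp$. Near $x_0$ the set $K$ is the image of $T$ under a volume-preserving map $\Phi(u,t)=x_0+(u,t+\varphi(u))$ with $\varphi(0)=0$ and $\varphi'(0)=0$. Take $U$ so small that Lemma~\ref{lem:freq} applies and that the gradient of $\xi\cdot\Phi$ lies in $(1+2\varepsilon)\Omega$ on $\Phi^{-1}(U)$ for every $\xi\in(1+\varepsilon)\Omega$.

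Fix a real $b\in C_c^\infty(U)$. Fix also a real Schwartz function $\psi$ with spectrum in $(1+4\varepsilon)\Omega$ and $\hat\psi=1$ on $(1+3\varepsilon)\Omega$. For $q\in\R[x]_D$ put $G:=(bq)\circ\Phi$ and $\tilde G:=G*D^n\psi(D\,\cdot)$. Then $\tilde G$ has spectrum in $\lambda\Omega$, where $\lambda:=(1+4\varepsilon)D$, and
\begin{equation}\label{eq:band}
|G(z)-\tilde G(z)|\le C_\ell\,D^{-\ell}(1+|z|)^{-\ell}\,|q|_X\qquad\text{for every }\ell.
\end{equation}
Indeed, by non-stationary phase, the Fourier transform of $(b\circ\Phi)e^{iD\xi\cdot\Phi}$ has $L^1$ norm $O(D^{-\infty})$ outside $(1+3\varepsilon)D\Omega$, uniformly for $\xi\in(1+\varepsilon)\Omega$. With Lemma~\ref{lem:freq}(b), this gives (\ref{eq:band}) for bounded $z$. For large $z$ we have $G(z)=0$, and (\ref{eq:band}) follows from the decay of $\psi$.

The restriction of $\tilde G$ to $T$ has as Fourier transform $(2\pi)^{-m}$ times the integral of the Fourier transform of $\tilde G$ along the translates of $N$. By the Brunn--Minkowski inequality, $S$ has the largest volume among the sections of $\Omega$ parallel to $N$. The Cauchy--Schwarz inequality and Plancherel's theorem therefore give
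\begin{equation}\label{eq:trace}
\gamma(S)\int_T\tilde G^2\le(2\lambda)^m\int_{\R^n}\tilde G^2 .
\end{equation}
A polynomial $p\in Q_d(X)$ is a sum of terms $gr^2$, where $g$ is one of the $g_i^X$ and $\deg r\le d/2$. Apply (\ref{eq:band}) and (\ref{eq:trace}) to each term with $q=gr$, $b=a/\sqrt g$ and $D=d/2+O(1)$. By (\ref{eq:markov}), $|q|_X^2\le Cd^C\int_Xgr^2$. Summing over the terms, we find
\begin{equation}\label{eq:flat}
\gamma(S)\int_T(a^2p)\circ\Phi\le(1+5\varepsilon)^md^m\int_Xa^2p+O(d^{-\infty})\int_Xp .
\end{equation}
If $U$ is small, the left side is at least $(1-\varepsilon)\int a^2p\,d\mu$. This proves the first claim.

Now let $p\in\R[x]_d$ be nonnegative on $X$, and take $q=p$, $b=a^2$ and $D=d$. Let $F_0$ be an integrable function on $N$ with spectrum in the unit ball and $F_0(t)\ge(1+|t|)^{-m-1}$. A multiple of the convolution of $(1+|t|)^{-m-1}$ with a suitable nonnegative band-limited function will do. By (\ref{eq:band}) and (\ref{eq:markov}), there is $\eta=O(d^{-\infty})\int_Xp$ such that
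\[
F(t):=\int_T\tilde G(u,t)\,du+\eta F_0(t)\ \ge\ \int_TG(u,t)\,du\ \ge\ 0 .
\]
The spectrum of $F$ lies in $\lambda S$, so $\tau(S)F(0)\le\lambda^m\int F$. This gives (\ref{eq:flat}) with $\tau$ in place of $\gamma$, and the second claim follows.
\end{proof}

\subsection{Certificates}

For a complex polynomial $r$ put $|r|^2:=(\mathrm{Re}\,r)^2+(\mathrm{Im}\,r)^2\in\R[x]$ and
\[
\|r\|_D:=\inf\{t\ge0 \;:\; t^2-|r|^2\in Q_{2D}(K)\}\in[0,\infty].
\]
This quantity is nonincreasing in $D$, and it is infinite if $\deg r>D$. It satisfies
\[
\|r+s\|_D\le\|r\|_D+\|s\|_D,\qquad\|rs\|_{D+E}\le\|r\|_D\|s\|_E .
\]
The first inequality holds because, for $\eta>0$,
\begin{equation}\label{eq:young}
(1+\eta)|r|^2+(1+1/\eta)|s|^2-|r+s|^2\quad\text{is a sum of squares.}
\end{equation}
The second follows from $t^2u^2-|rs|^2=t^2(u^2-|s|^2)+|s|^2(t^2-|r|^2)$. Moreover, $1-T_j^2=(1-x^2)U_{j-1}^2$ implies
\begin{equation}\label{eq:cheb}
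\|T_j(x_i)\|_j\le1,\qquad\|T_j(q)\|_{j\deg q+C}\le1\quad\text{if $q\in\R[x]$ and }|q|_X<1,
\end{equation}
where $C$ depends on $q$ but not on $j$.

We need $\|h\|_D$ to decay faster than every power of $D$ when $h$ vanishes on $K$. The general rate $O(D^{-2}\log^4D)$ of \cite{b26,zg26} does not give this. We use the following classical result. The idea of removing products of generators with its denominator appears in \cite[Section~5]{zg26}.

\begin{theorem}[\cite{n64}]\label{thm:newman}
For an integer $\kappa\ge5$ let $\Pi(t):=\prod_{j=0}^{\kappa-1}(t+e^{-j/\sqrt\kappa})$, $A(t):=t(\Pi(t)-\Pi(-t))$ and $M(t):=\Pi(t)+\Pi(-t)$. Then $\big||t|-A(t)/M(t)\big|\le3e^{-\sqrt\kappa}$ on $[-1,1]$.
\end{theorem}

\begin{lemma}\label{lem:null}
If $h\in\mathcal I$, then $\|h\|_D\le Ce^{-c\sqrt D}$ for all large $D$.
\end{lemma}

\begin{proof}
Write $a\preceq b$ if $b-a\in Q_{C\kappa}(K)$ with $C$ independent of $\kappa$. This relation is preserved under multiplication by sums of squares of degree $O(\kappa)$. Scale the generators $g_i:=g_i^K$, $i\ge1$, so that $g_i<1$ on $K$. Then $0\preceq g_i\preceq1$. By the Markov--Luk\'acs theorem and the identity $t(1-t)=t(1-t)^2+t^2(1-t)$, we have $P(g_i)\succeq0$ for every univariate $P$ of degree $O(\kappa)$ that is nonnegative on $[0,1]$.

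Put $\eta:=3e^{-\sqrt\kappa}$, $A_i:=A(g_i)$, $M_i:=M(g_i)$ and $E_i:=g_iM_i-A_i$. The polynomials $A$ and $M$ are even with nonnegative coefficients, so $A_i$ and $M_i-M(0)$ are sums of squares. Theorem~\ref{thm:newman} gives $\pm E_i\preceq\eta M_i$ and $A_i\preceq2M_i$. For a fixed polynomial $w$,
\[
4E_iw+2\eta M_i(1+w^2)=(\eta M_i+E_i)(1+w)^2+(\eta M_i-E_i)(1-w)^2\succeq0 .
\]
Since $w^2\preceq C$, it follows that $E_iw\succeq-C\eta M_i$.

For a set of indices $J$ let $g_J:=\prod_{i\in J}g_i$ and $M_J:=\prod_{i\in J}M_i$. For a fixed sum of squares $\sigma$ we claim that
\begin{equation}\label{eq:prod}
M_J\,\sigma g_J\succeq-C\eta M_J .
\end{equation}
This is clear for $J=\emptyset$. If it holds for $J$, then for $i\notin J$ and $w:=\sigma g_J$,
\[
M_iM_J\,g_iw=A_iM_Jw+M_JE_iw\succeq-C\eta A_iM_J-C\eta M_iM_J\succeq-3C\eta M_iM_J,
\]
which proves the claim by induction.

By the Krivine--Stengle theorem \cite[Corollary~4.4.3]{bcr98}, there are $\ell\ge1$ and sums of squares $\sigma_J$ such that $u:=h^{2\ell}=-\sum_J\sigma_Jg_J$. With $\bar M:=\prod_{i=1}^{n_K}M_i$, inequality (\ref{eq:prod}) gives $\bar M(\delta-u)\succeq0$, where $\delta:=C\eta$. For an integer $L=O(\kappa)$, multiply this by the sum of squares $\sum_{j<L}\delta^ju^{L-1-j}$. We obtain the middle inequality in
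\[
M(0)^{n_K}u^L\preceq\bar Mu^L\preceq\delta^L\bar M\preceq\delta^LM(1)^{n_K}.
\]
The outer ones follow from $M(0)\preceq M_i\preceq M(1)$, applied to one factor at a time.

Since $M(1)/M(0)\le e^{C\kappa^{3/2}}$, taking for $L$ a large fixed multiple of $\kappa$ gives $u^L\preceq t^{2\ell L}$ with $t^{2\ell}:=Ce^{-\sqrt\kappa/2}$. Finally, $y^{2j}-jy^2+j-1$ is nonnegative on $\R$, hence a sum of squares. With $y=h/t$ and $j=\ell L$ this yields $h^2\preceq t^2$. Thus $\|h\|_{C\kappa}\le Ce^{-\sqrt\kappa/(4\ell)}$.
\end{proof}

Call a sequence of functions $w_D$ on $X$ \emph{admissible} if there are $\theta<1$ and complex polynomials $R_D$ such that, for large $D$,
\[
|w_D-R_D|_X=O(D^{-\infty}),\qquad\|R_D\|_{\theta D}\le CD^C .
\]
The next lemma is a converse of Lemma~\ref{lem:freq}(b) that comes with a certificate.

\begin{lemma}\label{lem:adm}
Let $h:\R^n\to\R^l$ be a polynomial map and let $S\subset\R^l$ be compact. For complex measures $\nu_D$ on $S$ of total variation $O(D^C)$, consider
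\[
w_D(x):=a(x)\int_Se^{iD\omega\cdot h(x)}d\nu_D(\omega).
\]

(a) Let $x_0\in\inte X$, and let $\nabla(\omega\cdot h)(x_0)\in\inte\Omega_{x_0}$ for all $\omega\in S$. Then $x_0$ has a neighborhood $U$, independent of $\nu_D$, such that $w_D$ is admissible for every $a\in C_c^\infty(U)$.

(b) If $h(x)=x$ and $S=[-\frac1{2n},\frac1{2n}]^n$, then $w_D$ is admissible for every $a\in C^\infty(\R^n)$.
\end{lemma}

\begin{proof}
We may take $\nu_D$ finitely supported, at the cost of an error $e^{-D}$ on $X$. So it suffices to treat $ae^{iD\omega\cdot h}$, uniformly in $\omega\in S$.

(a) By compactness and the definition of $\Omega_{x_0}$, there are $\theta_0<1$ and polynomials $q_1,\ldots,q_J$ with $|q_j|_X<1$ such that, for each $\omega\in S$ and some $t=t(\omega)\in\R^J$,
\[
\nabla(\omega\cdot h)(x_0)=\sum_jt_j\nabla q_j(x_0),\qquad\sum_j|t_j|\deg q_j\le\theta_0 .
\]
Choose $\varepsilon>0$ and $\theta$ with $\theta_0+\varepsilon(2n+\sum_j\deg q_j)<\theta<1$. Choose $U$ so that $r:=\omega\cdot h-\sum_jt_jq_j$ satisfies $|\nabla r|\le\varepsilon$ on $U$ for all $\omega$. On $[-1,1]^{n+J}$ expand
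\[
a(x)e^{iD(r(x)+t\cdot u)}=\sum_{\alpha,\beta}c_{\alpha\beta}\prod_iT_{\alpha_i}(x_i)\prod_jT_{\beta_j}(u_j).
\]
After substituting cosines for the variables, the $c_{\alpha\beta}$ become Fourier coefficients, up to bounded factors. In particular they are bounded.

Let $\lambda$ be the largest of the ratios $\alpha_i/(2\varepsilon D)$ and $\beta_j/((|t_j|+\varepsilon)D)$. Suppose that $\lambda>1$. In the angle variable realizing this maximum, the phase of the Fourier integral has derivative at least $\varepsilon\lambda D$ in modulus on the support of the amplitude, and its higher derivatives are $O(D)$. Repeated integration by parts gives $c_{\alpha\beta}=O((\lambda D)^{-\infty})$. As $|\alpha|+|\beta|\le C\lambda D$, these coefficients have absolute sum $O(D^{-\infty})$.

Keep the $O(D^{n+J})$ terms with $\lambda\le1$ and substitute $u_j=q_j(x)$. By (\ref{eq:cheb}), each resulting product has $\|\cdot\|_{\theta D}\le1$ for large $D$. This gives $R_D$.

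(b) Use the same expansion without the variables $u$, and keep the terms with all $\alpha_i\le3D/(4n)$. This gives $\theta=3/4$.
\end{proof}

\subsection{Singular points}

Near $Z$ a majorant of the right order is enough, provided that its mass does not concentrate. We estimate it by a tube around the complex Zariski closure of $K$, where \cite{kh18} used a real tube. Non-real branches must be included because they can approach $\R^n$ very closely at singular points.

\begin{lemma}\label{lem:sing}
There are fixed $h_1,\ldots,h_L\in\mathcal I$ and functions $W=1+\sum_lh_lW_l$, depending on $D$, with the following properties. Each $aW_l$ is admissible for every $a\in C^\infty(\R^n)$, we have $|W|_X\le C$, and
\[
D^m\int_{X\cap B(x_0,\delta)}|W|^2\le C\delta^k\qquad\text{for all }x_0\in\R^n,\ \delta>0 .
\]
\end{lemma}

\begin{proof}
Let $V\subset\CC^n$ be the zero set of $\mathcal I$. Below, $V'$ denotes an irreducible component of $V$, and $j\le k$ is its dimension.

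\emph{Step 1.} For every $y\in\R^n\setminus V$ there is a complex polynomial $H_y$ vanishing on $V$ such that
\begin{equation}\label{eq:H}
\deg H_y\le\Delta,\qquad|1-H_y(z)|\le\Big(1+\frac{C|z-y|}{\dist(y,V)}\Big)^\Delta-1\quad(z\in\CC^n),
\end{equation}
with $C$ and $\Delta$ independent of $y$. To prove it we project onto a hypersurface, as in \cite{jks92}.

The directions $(z-y)/|z-y|$, $z\in V'$, form a semialgebraic set of real dimension at most $2j$, whose complexity is bounded independently of $y$. Cover it by $Ct^{-2j}$ balls of radius $t$ centered on the unit sphere. Let $\pi:\CC^n\to\CC^{j+1}$ consist of the first $j+1$ coordinates after a random unitary map. A given unit vector $v$ satisfies $|\pi v|\le2t$ with probability $O(t^{2j+2})$. Hence, for a small $t$ independent of $y$, some $\pi$ satisfies $|\pi(z-y)|\ge t|z-y|$ on $V'$.

This $\pi$ is proper on $V'$. So $\pi(V')$ is a hypersurface of degree at most $\deg V'$, and it avoids the open ball of radius $t\dist(y,V)$ about $\pi y$. Normalize its equation to equal $1$ at $\pi y$. On each complex line through $\pi y$, parametrized with unit speed, the equation factors as $\prod_i(1-\zeta/\zeta_i)$ with $|\zeta_i|\ge t\dist(y,V)$. Composing it with $\pi$ and multiplying over the components gives (\ref{eq:H}).

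\emph{Step 2.} Let $\psi$ be a Schwartz function with integral $1$ and spectrum in $[-\frac1{2n},\frac1{2n}]^n$. By Poisson summation, the functions $\psi(D(x-y))$, $y\in D^{-1}\mathbb Z^n$, sum to $1$. Let $Y$ be the set of lattice points with $|y|\le2$ and $\dist(y,V)\ge1/D$, and put
\[
W(x):=1-\sum_{y\in Y}\psi(D(x-y))\big[1-(1-H_y(x))^n\big].
\]
The polynomials in brackets vanish on $K$, have degree at most $n\Delta$, and have coefficients $O(D^{n\Delta})$. Expanding them in a basis $(h_l)$ of $\mathcal I\cap\R[x]_{n\Delta}$ gives $W=1+\sum_lh_lW_l$. Each $aW_l$ is admissible by Lemma~\ref{lem:adm}(b).

Let $x\in X$ and $s:=D\dist(x,V)\le2D$. We have
\[
W(x)=\sum_{y\notin Y}\psi(D(x-y))+\sum_{y\in Y}\psi(D(x-y))(1-H_y(x))^n .
\]
For $y\in Y$, (\ref{eq:H}) gives $|1-H_y(x)|\le C(1+D|x-y|)^\Delta$. Hence $|W(x)|\le C$, and the terms with $D|x-y|\ge s/4$ contribute $O((1+s)^{-n})$. If $s\ge2$, every remaining $y$ belongs to $Y$ and satisfies $|1-H_y(x)|\le CD|x-y|/s$. Therefore
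\begin{equation}\label{eq:W}
|W(x)|\le C\big(1+D\dist(x,V)\big)^{-n}\qquad(x\in X).
\end{equation}

\emph{Step 3.} We claim that, for all $t,\delta>0$,
\begin{equation}\label{eq:tube}
\vol\{x\in\R^n : |x-x_0|\le\delta,\ \dist(x,V')\le t\}\le C\delta^kt^m .
\end{equation}
This is trivial for $t\ge\delta$. Otherwise take a maximal $4t$-separated subset $\{x_i\}$ of the set in (\ref{eq:tube}), and points $z_i\in V'$ with $|z_i-x_i|\le t$. The open complex balls $B(z_i,t)$ are disjoint and lie in
\[
E:=\{z : |\mathrm{Re}\,z-x_0|\le3\delta,\ |\mathrm{Im}\,z|\le2t\}.
\]
Lelong's inequality gives $\HH^{2j}(V'\cap B(z_i,t))\ge ct^{2j}$. By Wirtinger's formula, $\HH^{2j}(V'\cap E)$ is the sum of the volumes of the projections of $V'\cap E$ to the coordinate $j$-planes, counted with multiplicity. (See \cite{c89} for both results.) The multiplicities are almost everywhere at most $\deg V'$, so $\HH^{2j}(V'\cap E)\le C(\delta t)^j$. There are thus at most $C(\delta/t)^j\le C(\delta/t)^k$ points $x_i$, which proves (\ref{eq:tube}).

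The lemma follows from (\ref{eq:W}) and (\ref{eq:tube}) by summing over the scales $t=2^i/D$, $i\ge0$, since $2n>m$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
For every polynomial $f$ that is positive on $K$,
\[
\lim_{d\to\infty}d^m\,v_d^\star(f)=\int f\,d\mu=(4\pi)^m\int_K\frac{f(x)}{\vol(\Omega_x\cap N_x)}\,d\HH^k(x).
\]
Moreover,
\[
\lim_{d\to\infty}d^m\,e(d)=\mu_\tau(K)=\int_K\tau(\Omega_x\cap N_x)\,d\HH^k(x).
\]
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $K'\subset\Kr$ be compact. Cover it by finitely many of the neighborhoods of Lemma~\ref{lem:trace}. Choose functions $a_j$ supported in them such that $\sum_ja_j^2\le1$, with equality on $K'$. For large $d$ and every $p$ feasible in (\ref{opt:sos}), summing over $j$ gives
\[
\int_{K'}f\,d\mu\le\big((1+\varepsilon)d^m+O(1)\big)\int_Xp .
\]
Since $\varepsilon$ and $K'$ are arbitrary, $\liminf d^mv_d^\star(f)\ge\int f\,d\mu$. The second part of Lemma~\ref{lem:trace} gives $\liminf d^me(d)\ge\mu_\tau(K)$ in the same way.

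\emph{A smooth majorant.} Fix small $\varepsilon,\delta>0$ and put $D:=\lfloor d/2\rfloor$. For $x_0\in\Kr$ choose $h=(h_1,\ldots,h_m)$ with entries in $\mathcal I$ that defines $K$ near $x_0$ and has orthonormal gradients at $x_0$. These gradients identify $N_{x_0}$ with $\R^m$. Put
\[
S:=(1-\varepsilon)S_{x_0},\qquad F(t):=\frac1{\vol S}\int_Se^{i\omega\cdot t}d\omega,
\]
so that $F(0)=1$ and $\int|F|^2=2^{-m}\gamma(S)$. Let $U$ be a small neighborhood of $x_0$ and let $a\in C_c^\infty(U)$ be real. The Jacobian $Jh$ equals $1$ at $x_0$, so the coarea formula gives
\begin{equation}\label{eq:coarea}
\lim_{d\to\infty}d^m\int_Xa^2|F(Dh(x))|^2dx=\gamma(S)\int_K\frac{a^2}{Jh}\,d\HH^k\le(1-\varepsilon)^{-m-1}\int a^2d\mu .
\end{equation}
Furthermore,
\[
aF(Dh)=a+\sum_lh_lw_l,\qquad w_l:=\frac{a}{\vol S}\int_0^1\!\!\int_SiD\omega_l\,e^{iDs\omega\cdot h}\,d\omega\,ds .
\]
For small $U$, the $w_l$ are admissible by Lemma~\ref{lem:adm}(a).

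Let $U_0$ be the open $\delta$-neighborhood of $Z$. Cover $K\setminus U_0$ by finitely many neighborhoods $U_1,\ldots,U_J$ as above, with data $h^j,F_j$. Choose real $a_j\in C_c^\infty(U_j)$ such that
\[
\sum_{j=0}^Ja_j^2=f+\varepsilon\ \text{ on }K,\qquad a_0^2\le|f|_X+1 .
\]
Put $\phi_j:=a_jF_j(Dh^j)$ for $j\ge1$, and $\phi_0:=a_0W$ with $W$ from Lemma~\ref{lem:sing}. The set $U_0$ is covered by $C\delta^{1-k}$ balls of radius $\delta$ (it is empty if $k=0$). So Lemma~\ref{lem:sing} and (\ref{eq:coarea}) give
\begin{equation}\label{eq:mass}
\limsup_{d\to\infty}d^m\int_X\sum_{j=0}^J|\phi_j|^2\le(1-\varepsilon)^{-m-1}\int(f+\varepsilon)\,d\mu+C\delta,
\end{equation}
with $C$ independent of $\varepsilon$ and $\delta$.

\emph{The certificate.} Each $\phi_j$ has the form $a_j+\sum_lh_{jl}w_{jl}$, with fixed $h_{jl}\in\mathcal I$ and admissible $w_{jl}$. Let $R_{jl}$ be the polynomials approximating $w_{jl}$, and let $A_j$ be the Chebyshev series of $a_j$ on $[-1,1]^n$ truncated at total degree $D$. Define
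\[
P_j:=A_j+\sum_lh_{jl}R_{jl},\qquad p:=\sum_{j=0}^J|P_j|^2 .
\]
For large $d$ we have $\deg P_j\le D$, so $p\in Q_d(X)$. Since $|P_j-\phi_j|_X=O(d^{-\infty})$, the bound (\ref{eq:mass}) also holds for $d^m\int_Xp$. It remains to show that $p-f\in Q_d(K)$.

Let $\eta>0$. Let $b_j$ be a fixed truncation of the Chebyshev series of $a_j$ whose omitted coefficients have absolute sum at most $\eta$. By (\ref{eq:cheb}) and Lemma~\ref{lem:null}, for large $d$,
\[
\|P_j-b_j\|_D\le\eta+\sum_l\|h_{jl}\|_{(1-\theta)D}\,\|R_{jl}\|_{\theta D}\le\eta+CD^Ce^{-c\sqrt D}<2\eta .
\]
Applying (\ref{eq:young}) with $r=P_j$ and $s=b_j-P_j$, we obtain
\[
(1+\eta)p-g\in Q_d(K),\qquad\text{where }g:=\sum_{j=0}^Jb_j^2-4(J+1)\eta(1+\eta).
\]
As $\eta\to0$, the polynomial $g$ tends to $f+\varepsilon$ uniformly on $K$. Fix $\eta$ so that $g-(1+\eta)f$ is positive on $K$. This polynomial does not depend on $d$, so it lies in $Q_d(K)$ for large $d$. Hence $p-f\in Q_d(K)$. Letting $\varepsilon,\delta\to0$ in (\ref{eq:mass}) proves the first limit.

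\emph{Upper bound for $e(d)$.} Repeat the construction with $f=1$. In each chart now take $F\ge0$ with spectrum in $S$, $F(0)=1$ and $\int F\le(1+\varepsilon)\tau(S)$. The function
\[
|\phi_0|^2+\sum_{j\ge1}a_j^2F_j(d\,h^j)
\]
is nonnegative and equals $1+\varepsilon$ on $K$. On $X$ it is within $O(d^{-\infty})$ of a real polynomial of degree at most $d$: use $|P_0|^2$ for the first term, and Lemma~\ref{lem:adm}(a) at degree $d$ for the others. Adding $d^{-m-1}$ to this polynomial gives a majorant of $I_K$. The coarea formula gives (\ref{eq:coarea}), and hence (\ref{eq:mass}), with $(1+\varepsilon)\mu_\tau$ in place of $\mu$. The second limit follows.
\end{proof}

The moment side of the hierarchy maximizes $L(1)$ over linear functionals $L$ on $\R[x]_{2\lfloor d/2\rfloor}$ such that $L\ge0$ on $Q_d(K)$ and $L(p)\le\int_Xp$ for all $p\in Q_d(X)$. Because of the ball constraints, $p=2$ is strictly feasible in (\ref{opt:sos}) for $f=1$. The maximum is therefore attained and equals $v_d^\star$.

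\begin{corollary}\label{cor:mom}
It holds $\dim K=n-\lim_{d\to\infty}\log_2(v_d^\star/v_{2d}^\star)$. If $L_d$ is any optimal functional at degree $d$, then $d^mL_d(f)\to\int f\,d\mu$ for every polynomial $f$.
\end{corollary}

\begin{proof}
The first claim follows from $0<\mu(K)<\infty$. For the second, take $c>\max_K|f|$. Weak duality gives $L_d(c\pm f)\le v_d^\star(c\pm f)$. Multiply by $d^m$, subtract $c\,d^mL_d(1)\to c\,\mu(K)$, and apply Theorem~\ref{thm:main} with both signs.
\end{proof}

Computing $\tau(S)$ is Tur\'an's extremal problem for the positive definite function $\hat F$. One calls $S$ a Tur\'an body if $\tau(S)=\gamma(S)$. Ellipsoids, and in particular intervals, are Tur\'an bodies by a theorem of Siegel \cite{s35}.

\begin{corollary}\label{cor:turan}
The ratio $v_d^\star/e(d)$ has a limit in $[1,2^m]$. The limit equals $1$ if and only if $\Omega_x\cap N_x$ is a Tur\'an body for every $x\in\Kr$. In particular:

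(a) It equals $1$ if $m=1$. It also equals $1$ if $X=B_n$, and then (\ref{eq:ball}) holds.

(b) For given $n\ge m$, it equals $1$ for all $K$ and $X$ if and only if every symmetric convex body in $\R^m$ is a Tur\'an body.
\end{corollary}

\begin{proof}
The first two statements follow from Theorem~\ref{thm:main}, inequality (\ref{eq:tau}) and the continuity of the densities.

(a) For $m=1$ the sections are intervals. For $X=B_n$ we have $\Omega_x=\{\xi : |\xi|^2-(x\cdot\xi)^2\le1\}$. The inclusion $\subset$ is Bernstein's inequality on the great circles of the unit sphere of $\R^{n+1}$ lying over $B_n$. For the converse, the polynomials $T_j(v\cdot x)$ show that $v/\sqrt{1-(v\cdot x)^2}\in\Omega_x$ for a dense set of $v\in B_n$. So $S_x$ is an ellipsoid, and its volume is $\vol B_m/\sqrt{1-|x^\perp|^2}$.

(b) Suppose that some body in $\R^m$ is not a Tur\'an body. By continuity, neither is some symmetric polytope $S$. Let $S^*$ be its polar, and take $X:=S^*\times[-\rho,\rho]^k$ and $K:=\{0\}\times[-\rho,\rho]^k$. Scale $S$ and $\rho$ so that $X\subset\inte B_n$, and describe $X$ by its facets and the ball constraint. Bernstein's inequality on the segments $x+[-1,1](y,0)$, $y\in S^*$, gives $S_x\subset S$, and linear forms give $S\subset S_x$. The limit is then $\gamma(S)/\tau(S)>1$. The other implication is immediate.
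\end{proof}

\section{Concluding remarks}

On a set without volume, the unmodified volume hierarchy computes the dimension and all moments of a weighted Hausdorff measure. If $X=B_n$ and $K\subset\rho B_n$, the weight in (\ref{eq:ball}) lies between $\sqrt{1-\rho^2}$ and $1$. The limit then gives $\HH^k(K)$ with relative error at most $\rho^2$, and it gives it exactly if $K$ lies on a sphere centered at the origin. For a centered circle of radius $\rho<1$ in the unit disk, $d\,v_d^\star\to4\pi^2\rho\sqrt{1-\rho^2}$.

The analysis of \cite{kh18} first approximates $I_K$ and then raises the degree to obtain a certificate. By Corollary~\ref{cor:turan}, in positive codimension the certificate costs asymptotically at most a factor $2^m$, and nothing on a ball. The conjecture that every symmetric convex body is a Tur\'an body has recently been disproved, as reported in \cite{t27}. By Corollary~\ref{cor:turan}(b), the factor therefore exceeds $1$ for some flat sets $K$ in polytopes $X$.

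The condition $\dim(K\setminus X^+)<k$ cannot be dropped, since $v_d^\star=O(d^{-2})$ for $K=\{1\}$ and $X=[-1,1]$. We have not determined the asymptotics for sets contained in $\partial X$. Our proof also gives no rate for the convergence in Theorem~\ref{thm:main}.

\end{document}
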